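# Minimax limits for predicting multiple-site mutation effects with a sparse high-dimensional Potts model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Potts model fitted to $n$ aligned protein sequences scores a mutant by its energy change from the wild type. If $m$ of the $d$ sites are mutated and each site interacts with at most $s$ others, adding up node-wise guarantees gives an error of order $ms\sqrt{\log d/n}$. We study how far this can be improved for a fixed alphabet, bounded single-site effects, $m\le d/2$ and $s\le n^{1/2-\eta}$. When the total coupling strength per site is bounded by a constant below Dobrushin's threshold, the minimax error is, up to logarithmic factors,
$$\max_{k\ge1}\ n^{-k/2}\min\{ms^k,\sqrt{md^k}\}.$$
This can be polynomially smaller than the plug-in rate, and its exponent can have arbitrarily many phase transitions. When the bound is any constant above the threshold and $d\ge n^{3/2+\eta}/s$, no estimator improves on the plug-in rate by more than logarithmic factors. The lower bounds hide the energy change behind a chain of weakly coupled sites. The upper bound below the threshold uses higher-order corrections of a node-wise estimator.

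## 1 Introduction

Protein variants often differ from the wild type at many sites, and there are too many such variants to assay. A common substitute is to fit a Potts model to a multiple sequence alignment (MSA) and score each variant by its energy change (Hopf et al., 2017).

Dai, Lin, Jia, Ren and Zhou (2025) give this practice a high-dimensional theory. They bound the $\ell_1$ error of a node-wise sparse group Lasso, deduce a guarantee for single-site mutations, and note that multiple-site guarantees follow. With their design-dependent factor treated as a constant, this route gives the *plug-in rate* $ms\sqrt{\log d/n}$. It lets all coupling errors accumulate with the same sign. We ask whether a better estimator can make them cancel.

### 1.1 Related works on estimating energy changes and linear functionals

Estimation of the graph and couplings is well studied (Ravikumar et al., 2010; Vuffray et al., 2020). Haldane and Levy (2019) examine numerically how MSA depth affects predicted mutation effects. We know of no earlier minimax rate for multiple-site energy changes.

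An energy change is a linear functional of the parameters. Collier, Comminges and Tsybakov (2017) solve the analogous problem for a sparse Gaussian mean, and the $k=1$ term of our rate is their rate up to logarithms. Cai and Guo (2017) and Xie and Huang (2026) treat linear functionals in sparse regression.

The terms with $k\ge2$ involve higher-order bias correction (Robins et al., 2008; Chang and Kuchibhotla, 2026). Their closest precedent is Kong and Valiant (2018), who estimate explained variance in dense regression using statistics of increasing degree and prove lower bounds at constant accuracy. Lu (2026) studies linear functionals in dense regression of proportional dimension.

### 1.2 Our contributions

Under the assumptions of Section 3.1, and up to logarithmic factors, we find the minimax rate below Dobrushin's threshold (Theorem 3.2). Although the target is linear and the model sparse, corrections of arbitrarily high order enter the rate. Above the threshold and for $d\ge n^{3/2+\eta}/s$, we show that the plug-in rate is optimal (Theorem 3.4). The threshold thus separates two different polynomial rates.

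The lower bounds compare two mixtures of sparse models. We reduce this comparison to a sign synchronization problem by combining moment matching (Lepski et al., 1999), a Gaussian linearization, and a simulation of the Gibbs sampler from biased coins. We then apply information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). Ordered blocks acting as single spins are familiar from hardness reductions (Sly, 2010). The upper bound borrows inverse-probability weights from interaction screening (Vuffray et al., 2020), and its cumulant lemma is in the tradition of Gross (1981) and Künsch (1982).

Section 2 defines the model and estimators, and Section 3 states the results. Section 4 considers structural information and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Potts model and multiple-site energy changes

We observe $n$ independent sequences $z\in\{0,\dots,K\}^d$ from
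$$P_\vartheta(z)\propto e^{E(z)},\qquad E(z)=\sum_j\theta_{jz_j}+\sum_{j<r}\gamma_{jr,z_jz_r},\qquad \vartheta=(\theta,\gamma).$$
State $0$ is the wild type, and parameters involving it are zero. We put $\gamma_{rj,a'a}=\gamma_{jr,aa'}$.

Let $\mathcal I$ index the free parameters, and write $E(z)=\sum_{i\in\mathcal I}\vartheta_iT_i(z)$ with indicator functions $T_i$. Write $i\ni j$ if index $i$ involves site $j$, and set $\|A\|=\max_j\sum_{i\ni j}|A_i|$ for $A\in\mathbb R^{\mathcal I}$.

Fix a mutant $b$ that differs from the wild type on a set $\mathcal M$ of $m$ sites. Its energy change is
$$\Delta(\vartheta)=E(b)-E(0)=\sum_iT_i(b)\vartheta_i .$$
The strength of a coupling is
$$c_{jr}=\tfrac14\max_{a,a',l,l'}|\gamma_{jr,al}-\gamma_{jr,a'l}-\gamma_{jr,al'}+\gamma_{jr,a'l'}|,\qquad c_{jj}=0 .$$
For an Ising model with couplings $J_{jr}$, it equals $|J_{jr}|$. Let $\Theta$ be the set of parameters with
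$$\max_j\#\{r:c_{jr}>0\}\le s,\qquad \max_j\sum_rc_{jr}\le\beta,\qquad \max_{j,a}|\theta_{ja}|\le B .$$

### 2.2 Node-wise pilot estimator

Let $p_j^\vartheta(a|z)$ be the conditional law of site $j$ given the others. Consider the node-wise multinomial scores
$$\{\mathbf 1(z_j=a)-p_j^\vartheta(a|z)\}f(z),\qquad f=1\ \text{ or }\ f=\mathbf 1(z_r=a'),\ r\ne j .$$
The pilot $\hat\vartheta$ minimizes over $\Theta$ the largest absolute average of these scores on half of the sample. Write $\hat P=P_{\hat\vartheta}$.

### 2.3 Higher-order corrections

With $\chi_a(l)=\mathbf 1(l=a)-\mathbf 1(l=0)$, define
$$S_{ja}=\frac{\chi_a(z_j)}{\hat P(z_j|z_{-j})},\qquad Q_{jr,aa'}=\frac{\chi_a(z_j)\chi_{a'}(z_r)}{\hat P(z_j,z_r|z_{-\{j,r\}})}-S_{ja}S_{ra'} .$$
Taking moments under $P_{\hat\vartheta+F}$, define $\Phi(F)\in\mathbb R^{\mathcal I}$ by
$$\Phi_{ja}=\mathbb ES_{ja},\qquad \Phi_{jr,aa'}=\operatorname{Cov}(S_{ja},S_{ra'})+\mathbb EQ_{jr,aa'} .$$
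We show below that $\Phi(0)=0$ and that $D\Phi(0)$ is invertible. Put $\Phi_p=D^p\Phi(0)/p!$. The inverse power series of $\Phi$ has multilinear terms
$$H_1=\Phi_1^{-1},\qquad H_l=-\Phi_1^{-1}\sum_{p=2}^l\ \sum_{l_1+\dots+l_p=l}\Phi_p(H_{l_1},\dots,H_{l_p}).\tag{1}$$

Two fresh sequences $z,z'$ give an unbiased estimate of $\Phi(\vartheta-\hat\vartheta)$, with coordinates
$$S_{ja}(z),\qquad \tfrac12\{S_{ja}(z)-S_{ja}(z')\}\{S_{ra'}(z)-S_{ra'}(z')\}+Q_{jr,aa'}(z).\tag{2}$$
Split the second half of the sample into $k$ equal batches of pairs, and let $\hat y_t$ average (2) over batch $t$. Our estimator is
$$\hat\Delta_k=\Delta(\hat\vartheta)+\sum_{l=1}^k\Delta\{H_l(\hat y_1,\dots,\hat y_l)\}.$$
In particular, $\hat\Delta_0$ is the plug-in estimator.

## 3 Theoretical Guarantee

### 3.1 Preliminaries and assumptions

**Assumption 1.** The constants $K\ge1$, $\beta>0$ and $B\ge2\beta+\log K$ are fixed.

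**Assumption 2.** For a fixed $\eta\in(0,1/2)$, we have $1\le s\le\min(d-1,n^{1/2-\eta})$ and $1\le m\le d/2$.

Since $|\gamma_{jr,aa'}|\le4c_{jr}$, all local fields are bounded on $\Theta$, as Dai et al. (2025) assume. Our $s$ is their group sparsity, and Assumption 2 is essentially their sparsity condition with slack $n^\eta$. Our lower bounds use one nonzero entry per interacting pair, so additional element-wise sparsity does not weaken them.

If two log-densities differ by a function of oscillation $\omega$, the total variation (TV) distance between the laws is at most $\omega/4$. Hence changing $z_r$ moves $p_j^\vartheta(\cdot|z)$ by at most $c_{jr}$ in TV, and $\beta<1$ implies Dobrushin's condition.

Put $L=\lceil4\log_2(nd)\rceil$ and
$$\mathcal R=\inf_{\hat\Delta}\sup_{\vartheta\in\Theta}\mathbb E|\hat\Delta-\Delta(\vartheta)|,\qquad \Psi=\max_{k\ge1}n^{-k/2}\min\{ms^k,\sqrt{md^k}\}.$$
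Constants $c,C>0$ depend only on $K,B,\beta,\eta$ and on the order of any expansion in use.

### 3.2 Minimax rate below Dobrushin's threshold

**Proposition 3.1.** *Suppose Assumptions 1 and 2 hold. Let either $k=0$, or $k\ge1$, $\beta<1$ and $n\ge4k+2$. Then*
$$\sup_\Theta\mathbb E|\hat\Delta_k-\Delta|\le Cm\Big(\frac{s^2L}{n}\Big)^{(k+1)/2}+C\sum_{p=1}^k\sqrt m\Big(\frac dn\Big)^{p/2}.$$

Each correction reduces the bias but adds a noise term. The next theorem shows that no estimator avoids this trade-off.

**Theorem 3.2.** *Under Assumptions 1 and 2, $\mathcal R\ge cL^{-C}\Psi$. If $\beta<1$, then also $\mathcal R\le CL^C\Psi$.*

The $k$th term of $\Psi$ can be read as the rate for summing a sparse vector indexed by paths of length $k$ from $\mathcal M$. There are about $md^k$ such paths, at most $ms^k$ of them are present, and each carries noise $n^{-k/2}$.

For $d\le n$, we have $\Psi=\min(ms,\sqrt{md})/\sqrt n$, which improves on the plug-in rate once $m\gg d/s^2$. For $d>n$, longer paths can dominate.

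**Corollary 3.3.** *Let Assumption 1 hold with $\beta<1$. Let $d\asymp n^u$, $m=\lfloor d/2\rfloor$ and $s\asymp n^t$, where $u>1$ and $0\le t<1/2$. Up to logarithmic factors, $\mathcal R/m$ has order $n^{-r(t)}$, where*
$$r(t)=\min_{k\ge1}\max\{k(\tfrac12-t),\,r_k\},\qquad r_k=\tfrac12-\tfrac12(k-1)(u-1).$$
*The function $r$ is piecewise linear, with $\lceil1/(u-1)\rceil$ plateaus.*

The formula follows by substitution. Each $k$ with $r_k>0$ gives the plateau $r_k/(k+1)\le\frac12-t\le r_k/k$, and $r$ strictly decreases elsewhere. For $u=4/3$:

| $t$ | $[0,\frac14]$ | $[\frac14,\frac13]$ | $[\frac13,\frac7{18}]$ | $[\frac7{18},\frac49]$ | $[\frac49,\frac{11}{24}]$ | $[\frac{11}{24},\frac12)$ |
|---|---|---|---|---|---|---|
| $r(t)$ | $\frac12$ | $1-2t$ | $\frac13$ | $\frac32-3t$ | $\frac16$ | $2-4t$ |

### 3.3 Optimality of the plug-in rate above the threshold

**Theorem 3.4.** *Under Assumptions 1 and 2, if $\beta>1$ and $d\ge n^{3/2+\eta}/s$, then*
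$$cL^{-C}\frac{ms}{\sqrt n}\le\mathcal R\le Cms\sqrt{\frac Ln}.$$

For example, take $d=n^{4/3}$, $m=d/2$ and $s=n^{1/4}$. Up to logarithms, the optimal error per mutated site is $n^{-1/2}$ for every $\beta<1$ and $n^{-1/4}$ for every $\beta>1$.

## 4 Integration of Structural Information

Suppose a protein structure supplies a graph of maximum degree $d_0\ge1$ that is known to contain every interacting pair.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold with $\beta<1$. If $d_0\le n$ and $m\le n^A$ for a fixed $A$, the minimax risk over the restricted class is at most $CL^C\sqrt{md_0/n}$, with $C$ also depending on $A$.*

Without the structure, $\mathcal R\ge cm/\sqrt{nL}$ by Lemma A1. Structural information therefore gains a factor of at least $\sqrt{m/d_0}$, up to logarithms.

## 5 Conclusions with Discussion

Whether the plug-in rate for multiple-site mutations can be improved depends on the coupling strength. Below Dobrushin's threshold, coupling errors can be made to cancel exactly as far as $\Psi$ allows. Above it, for long enough sequences, they cannot.

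*Limitations and Challenges.* We do not track the dependence on $K$ or optimize logarithms. Our estimator establishes attainability and is not claimed to be computationally efficient.

*Extensions and Future Directions.* The exact rate remains open at $\beta=1$, and for $\beta>1$ with smaller $d$. Proposition A3 gives lower bounds in those cases.

# Supplementary Material

## A Proofs of the lower bounds

### A.1 Reductions and auxiliary lemmas

We use Le Cam's bound in the following form. Suppose two priors induce laws of the data within TV distance $1/2$. Suppose each gives mass at least $0.9$ to a subset of $\Theta$, and the values of $\Delta$ on these two subsets are $\delta$ apart. Then $\mathcal R\ge c\delta$.

Let $a_j=b_j$ for $j\in\mathcal M$ and $a_j=1$ otherwise. Put $x_j=-1$ if $z_j=a_j$ and $x_j=1$ otherwise. Consider the Potts model whose energy, up to a constant, is
$$\sum_{j<r}J_{jr}x_jx_r+\log K\sum_j\mathbf 1(z_j=a_j).$$
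Then $x$ follows the zero-field Ising model with couplings $J$, and the law of $z$ given $x$ does not depend on $J$. Moreover $c_{jr}=|J_{jr}|$, $\theta_{ja_j}=\log K-2\sum_rJ_{jr}$, and
$$\Delta=m\log K-2Z,\qquad Z=\sum_{j\in\mathcal M,\ r\notin\mathcal M}J_{jr}.$$
It therefore suffices to treat estimation of $Z$ in Ising models with degrees at most $s$ and strength $\max_j\sum_r|J_{jr}|\le\beta$.

**Lemma A1.** $\mathcal R\ge c(m+\sqrt{ms})/\sqrt{nL}$.

*Proof.* First compare $J=0$ with a uniformly random matching of $\mathcal M$ to $m$ fixed outside sites, with coupling $w=c/\sqrt{nL}$. For two matchings, the inner product of their one-sample likelihood ratios is $\prod\{1+(\tanh w)^{\text{length}}\}$, taken over the cycles of their union. A shared edge counts as a cycle of length two. The number of cycles is distributed as for a uniform permutation of $m$ points. Thus
$$1+\chi^2\le\prod_{i\le m}\Big(1+\frac{e^{nw^2}-1}{i}\Big)\le2$$
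for small $c$. This gives $\mathcal R\ge cmw$.

Next join each site of $\mathcal M$ to $\min(s,d-m)\ge s/2$ outside sites, cyclically, so that all degrees are at most $s$. Give each edge coupling $c/\sqrt{nms}$, and let $G$ be the resulting rectangular matrix. Its operator norm is at most $c$. Gaussian comparison gives
$$\mathrm{KL}(P_0\|P_J)=\log\mathbb E_0e^{x^\top Gx'}\le-\tfrac12\log\det(I-GG^\top)\le\|G\|_F^2\le c^2/n .$$
Since $Z\asymp\sqrt{ms/n}$, the second bound follows. ∎

**Lemma A2.** *Let $\pi\in(0,1)$, $\lambda>0$ and $W\sim(1-\pi)\delta_0+\pi\,\mathrm{Unif}[-\lambda,\lambda]$. If $|\mu|\le\pi\lambda/(6L^4)$, there is a law $\nu_\mu$ on $[-\lambda,\lambda]$ with mass $1-\pi$ at zero and the same first $L$ moments as $W+\mu$.*

*Proof.* Let $P_l$ be the Legendre polynomials, and put
$$g(w)=\sum_{l=1}^L(2l+1)P_l(w/\lambda)\,\mathbb E\big[P_l((W+\mu)/\lambda)-P_l(W/\lambda)\big].$$
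Markov's inequality for polynomials bounds the $i$th derivative of $P_l$ on $[-1,1]$ by $L^{2i}$. By Taylor expansion, each expectation is at most $2|\mu|L^2/\lambda$ in absolute value. Hence $|g|\le6L^4|\mu|/\lambda\le\pi$ on $[-\lambda,\lambda]$. By orthogonality, $\nu_\mu=(1-\pi)\delta_0+(\pi+g)\,\mathrm{Unif}[-\lambda,\lambda]$ has the stated properties. ∎

### A.2 The hidden chain

**Proposition A3.** *Fix $k\ge1$, $\beta'<\beta$ and $v_0>0$. Let $\nu$ be a zero-field Ising law on $N$ sites, with degrees at most $s/2$ and strength at most $\beta'$. Suppose its mean spin $X$ satisfies $v:=\mathbb E_\nu X^2\ge v_0$. If*
$$s\ge C_0L,\quad N\le m,\quad 2kN\le d,\quad Ns\le\sqrt n,\quad N^2s\le d,$$
*then*
$$\mathcal R\ge cL^{-C}n^{-k/2}\min\Big\{\frac mN(Ns)^k,\ \Big(\frac mN\Big)^{1/2}\Big(\frac dN\Big)^{k/2}\Big\}.$$
*The constants $C_0,c,C$ may also depend on $k,\beta',v_0$.*

*Proof.* We take $C_0$ sufficiently large and a constant $c_0$ sufficiently small. A quantity is called *small* if these choices make it less than $1/100$.

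**Construction.** Put $D=d/N$, $m_1=\lfloor m/N\rfloor$, $D_1=\lfloor D/(2k)\rfloor$, and
$$\lambda=\frac{c_0}{\sqrt n},\qquad\pi=\frac s{8d},\qquad\varepsilon=\frac{c_0^2\min\{Ns,\ D^{1/2}m_1^{-1/(2k)}\}}{L^4\sqrt n},\qquad\kappa^2=\frac\varepsilon D .$$
Then
$$\varepsilon\le c_0^2L^{-4},\qquad\rho:=nD\kappa^4\le c_0^4L^{-8}m_1^{-1/k}.\tag{3}$$

Form disjoint blocks of $N$ sites, each with the internal couplings of $\nu$. Layer $V_0$ consists of $m_1$ blocks inside $\mathcal M$. Each of $V_1,\dots,V_k$ consists of $D_1$ blocks outside $\mathcal M$. There are at most $D$ blocks, and the remaining sites are uncoupled. Write $x_\alpha$ for the configuration of block $\alpha$ and $X_\alpha$ for its mean spin.

The two hypotheses are $\tau=\pm1$. Give each block a sign $\sigma_\alpha$: it is $1$ on $V_0$, $\tau$ on $V_k$, and independent uniform on the other layers. For $e\in\mathbb R^k$, with $e_0=e_{k+1}=0$, define fields
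$$h_\alpha(e)=\kappa\sigma_\alpha(e_l+e_{l+1}),\qquad\alpha\in V_l .$$
Write this as $h(e)=\kappa Ue$, and put
$$\Gamma=(I+v\kappa^2U^\top U)^{-1},\qquad A=\kappa^2U\Gamma U^\top .$$
Neither $\Gamma$ nor the diagonal of $A$ depends on $\sigma$. Also $|A_{\alpha\alpha'}|\le2\kappa^2$ and $|h(e)|^2\le2\varepsilon|e|^2$.

For sites $j\in\alpha$ and $r\in\alpha'\ne\alpha$, put $\mu_{jr}=A_{\alpha\alpha'}/N^2$. Then $|\mu_{jr}|\le16c_0\pi\lambda/L^4$, so Lemma A2 applies. Our prior draws these couplings independently as $J_{jr}\sim\nu_{\mu_{jr}}$, given $\sigma$.

Call an array of between-block couplings *good* if each site has at most $s/2$ nonzero entries and any two blocks are joined by at most $L$. The corresponding expected counts are at most $s/8$ and $1/8$. By binomial tail bounds, the probability of not being good is small. A good $J$ has total degrees at most $s$ and strength at most $\beta'+s\lambda/2\le\beta$.

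Steps 1–4 show that the two laws of the data are within TV distance $1/2$.

**Step 1: from sparse to dense couplings.** Regard the law of the $n$ sequences as a function of one coupling $w=J_{jr}$. Its density relative to $w=0$ is $\prod_i(e^{wY_i}/\mathbb Ee^{wY})$, where $Y$ is the centered version of $x_jx_r$.

For complex $|w|\le1/(2\sqrt n)$, both $\mathbb Ee^{wY}$ and $\mathbb E|e^{wY}|$ are within $|w|^2$ of $1$. So the density is holomorphic there, with $L^1$ norm at most $2$. By Cauchy's estimate, its Taylor remainder after degree $L$ has $L^1$ norm at most $2^{1-L}$ for $|w|\le2\lambda$.

We may therefore replace each $J_{jr}$ in turn by $W_{jr}+\mu_{jr}$, where the $W_{jr}$ are independent copies of $W$, independent of $\sigma$. Since the first $L$ moments agree, the total TV cost is at most $d^22^{-L}$, which is small. At a further small cost, condition the array $W$ on being good.

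Let $\omega_{\alpha\alpha'}=\sum_{j\in\alpha,r\in\alpha'}|W_{jr}|$. The matrix $\omega$ has entries at most $L\lambda$ and row sums at most $1/2$. Consider any law proportional to $\prod_\alpha\nu_\alpha(x_\alpha)\exp(\sum W_{jr}x_jx_r)$, with arbitrary positive block weights $\nu_\alpha$. Its block Dobrushin matrix is bounded by $\omega$. This has two standard consequences.

* **(D1)** If $f,g$ depend only on blocks $\alpha,\alpha'$, respectively, then $|\operatorname{Cov}(f,g)|\le\|f\|_\infty\|g\|_\infty[(I-\omega)^{-1}]_{\alpha\alpha'}$ (Föllmer, 1982). The matrix $(I-\omega)^{-1}$ is symmetric, with row sums at most $2$.
* **(D2)** After $L$ sweeps, the block Gibbs sampler is within $d2^{-L}$ of this law in TV. Indeed, under the optimal one-block coupling, each sweep halves the largest disagreement probability.

**Step 2: independent latent variables.** Define
$$P_{W,h}(x)\propto\prod_\alpha\nu(x_\alpha)e^{-A_{\alpha\alpha}X_\alpha^2/2+h_\alpha X_\alpha}\,e^{\sum W_{jr}x_jx_r},\qquad\Lambda(h)=\log\mathbb E_{W,0}\,e^{h^\top X}.$$
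We have $e^{X^\top AX/2}=\mathbb E_{e\sim N(0,\Gamma)}e^{h(e)^\top X}$ and $e^\top\Gamma^{-1}e=|e|^2+v|h(e)|^2$. Hence the dense model is a mixture of the laws $P_{W,h(e)}$. The mixing density relative to $N(0,I_k)$ is proportional to $e^{R(e)}$, where
$$R(e)=\Lambda(h(e))-\tfrac v2|h(e)|^2 .$$
We show that the mixing law can be replaced by $N(0,I_k)$.

The law of $W$ is invariant under multiplying each entry by the signs $\varsigma_\alpha\varsigma_{\alpha'}$ of its two blocks. This operation changes $\Lambda(h)$ into $\Lambda(\varsigma\circ h)$. So we fix $W$ and average over uniform $\varsigma$.

By symmetry and (D1), $|\mathbb E_{W,h}X_\alpha|\le2\|h\|_\infty$. Thus flipping one $\varsigma_\alpha$ changes $\Lambda(\varsigma\circ h)$ by at most $4\|h\|_\infty^2$. The exponential form of the bounded differences inequality gives
$$\mathbb E_\varsigma e^R=e^{\bar R},\qquad\mathbb E_\varsigma R\ge\bar R-2D\|h\|_\infty^4,\tag{4}$$
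where
$$\bar R=\log\mathbb E_{W,0}\prod_\alpha\cosh(h_\alpha X_\alpha)-\tfrac v2|h|^2 .$$
Clearly $|\bar R|\le|h|^2/2\le|e|^2/8$.

For a finer bound, let $\mathbb E^{(y)}$ denote $P_{W,0}$ tilted by $\prod_\alpha\cosh^y(h_\alpha X_\alpha)$. The logarithm in $\bar R$ equals
$$\int_0^1\sum_\alpha\mathbb E^{(y)}\log\cosh(h_\alpha X_\alpha)\,dy .$$
Given the other blocks, $x_\alpha$ follows $\nu$ tilted by two terms. One is even and of size $O(\kappa^2+h_\alpha^2)$. The other is the odd function $G(x_\alpha)=\sum_{j\in\alpha,\,r}W_{jr}x_jx_r$, with $|G|\le1/2$. Since $X_\alpha^2$ is even, $e^G$ may be replaced by $\cosh G$. Therefore
$$|\mathbb E^{(y)}[X_\alpha^2\mid\text{rest}]-v|\le C(\kappa^2+h_\alpha^2+\mathbb E_\nu G^2).$$
For a fixed argument, $G$ is a sum of functions of the other blocks. It has mean zero by symmetry, and variance at most $2\sum_{\alpha'}\omega_{\alpha\alpha'}^2\le L\lambda$ by (D1). Using $\log\cosh t=t^2/2+O(t^4)$, we obtain
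$$|\bar R|\le C|h|^2(\kappa^2+\|h\|_\infty^2+L\lambda)\le C\varepsilon(\kappa^2+L\lambda)(1+|e|)^4 .$$

The divergence from $N(0,I_k)$ to the mixing law is $\log\mathbb E_ee^R-\mathbb E_eR$, with $e\sim N(0,I_k)$. By Jensen's inequality and (4), its average over $\varsigma$ is at most
$$\mathbb E_e[e^{\bar R}-1-\bar R]+CD\kappa^4\le\mathbb E_e[\bar R^2e^{|\bar R|}]+CD\kappa^4\le\frac{C(\varepsilon^2L^2+\rho)}n .$$
By (3) and Pinsker's inequality, we may assume at a small cost that sequence $i$ is drawn from $P_{W,h(e^{(i)})}$. Here $e^{(1)},\dots,e^{(n)}$ are independent $N(0,I_k)$ vectors, independent of $(\sigma,W)$.

**Step 3: simulation from coins.** Discard the event that some $|e_l^{(i)}|$ exceeds $2\sqrt L$, which has small probability. Reveal $W$ and all the magnitudes $|e_l^{(i)}|$. They are independent of all the signs.

Let $p=C_1\kappa\sqrt L$, with $C_1$ a large absolute constant. By (3), $p\le1$. For each $i$, each $\alpha\in V_l$ and each $l'\in\{l,l+1\}\cap[k]$, provide $L$ independent $\pm1$ coins with mean $p\,\sigma_\alpha\operatorname{sign}(e_{l'}^{(i)})$.

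These coins suffice to simulate the data. A Gibbs update of block $\alpha$ draws from a law $q(\cdot\,;y'h'+y''h'')$. Here $0\le h',h''\le2\kappa\sqrt L$ are known, and $y',y''$ are the two unknown signs. The first two derivatives of $q(x_\alpha;h)$ in $h$ are bounded by $4q(x_\alpha;h)$. Hence
$$q=q_0+y'q_1+y''q_2+y'y''q_3,\qquad|q_1|,|q_2|\le C\kappa\sqrt L\,q_0,\qquad|q_3|\le C\kappa^2L\,q_0 ,$$
where the functions $q_0,\dots,q_3$ are known and $q_1,q_2,q_3$ each sum to zero.

Given fresh coins $\xi',\xi''$ for the two signs, draw from
$$q_0+\xi'q_1/p+\xi''q_2/p+\xi'\xi''q_3/p^2 .$$
This is a probability law for large $C_1$, and its average over the coins is exactly $q$. In the end layers, the terms for the absent sign vanish. By (D2), $L$ sweeps reproduce all $n$ sequences up to the small error $nd2^{-L}$.

**Step 4: information percolation.** We use the following case of Polyanskiy and Wu (2020, Theorem 2). Put independent uniform signs on the vertices of a finite multigraph. On each edge, observe an independent coin whose mean is $p$ times the product of its end signs. Then the mutual information between two vertex signs, given the coins, is at most $\log2$ times the probability that the two vertices are connected when edges are kept independently with probability $p^2$.

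Our vertices are a root for $V_0$, a sink for $V_k$, the remaining blocks, and the latent signs $\operatorname{sign}(e_l^{(i)})$. Each coin is an edge. Take $\tau$ uniform and give the root a uniform sign. By invariance under flipping all signs, the mutual information above, for root and sink, equals $I(\tau;\text{coins})$ in our experiment.

A self-avoiding path from root to sink visits $t\ge k$ latent signs, because $l$ must go from $1$ to $k$ in steps of at most one. Such a path has $2t$ edges, and there are at most $m_1(2nD)^tL^{2t}$ of them. By (3), the connection probability is at most
$$m_1\sum_{t\ge k}(2nDL^2p^4)^t=m_1\sum_{t\ge k}(2C_1^4L^4\rho)^t\le Cc_0^4 .$$
By Pinsker's inequality, the laws of the coins under $\tau=\pm1$ are at small TV distance. Adding the costs of Steps 1–3 under both hypotheses, the original laws of the data are within $1/2$.

**Step 5: separation.** Under the original prior, $\mathbb E[Z|\sigma]=\sum_{\alpha\in V_0,\,\alpha'\notin V_0}A_{\alpha\alpha'}$. Averaging over the hidden signs gives
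$$\mathbb E[Z|\tau]=\tau\kappa^2m_1D_1\Gamma_{1k}.$$
The matrix $\Gamma^{-1}$ is tridiagonal, with off-diagonal entries $v\kappa^2D_1$, and $I\preceq\Gamma^{-1}\preceq2I$. The cofactor formula gives $|\Gamma_{1k}|\ge2^{-k}(v\kappa^2D_1)^{k-1}$. Since $\kappa^2D_1\ge\varepsilon/(4k)$,
$$\delta:=|\mathbb E[Z|\tau]|\ge cm_1\varepsilon^k .$$
Accounting separately for the hidden signs and the individual couplings,
$$\operatorname{Var}(Z|\tau)\le D(2m_1\kappa^2)^2+md\pi\lambda^2\le(m^2+ms)/n .$$

If $\delta\le20(m+\sqrt{ms})/\sqrt n$, Lemma A1 gives $\mathcal R\ge c\delta/\sqrt L$. Otherwise, Chebyshev's inequality puts $Z$ within $\delta/2$ of its mean with probability at least $0.99$, and Le Cam's bound gives $\mathcal R\ge c\delta$. Substituting the value of $\varepsilon$ completes the proof. ∎

### A.3 Lower bounds in Theorems 3.2 and 3.4

If $s<C_0L$, both bounds follow from Lemma A1, since $\Psi\le ms/\sqrt n$. We therefore assume $s\ge C_0L$, with $C_0$ large.

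*Theorem 3.2.* Put $k_0=\lceil1/(2\eta)\rceil$. A term of $\Psi$ with $k>k_0$ is at most $mn^{-\eta k}\le m/\sqrt n$, so it does not exceed the first term. For $k\le k_0$, apply Proposition A3 with $N=1$ and $\nu$ uniform. ∎

*Theorem 3.4.* Fix $\beta'\in(1,\beta)$. We first construct, for every $N$, a law $\nu$ with bounded degree, strength at most $\beta'$, and $v\ge v_0(\beta')>0$. For bounded $N$, take the uniform law.

For any $\delta>0$, there is a degree $r_0$ such that, for all large $N$, some $r_0$-regular multigraph on $N$ vertices has all nontrivial eigenvalues in $[-\delta r_0,\delta r_0]$ (Friedman, 2008). Give each edge coupling $\beta'/r_0$. Up to an additive constant, the energy is within $\beta'\delta N/2$ of $\beta'NX^2/2$.

The number of configurations with $X=y$ is $2^Ne^{-NI(y)+O(\log N)}$, where $I(y)=y^2/2+O(y^4)$. Since $\beta'>1$, the function $\beta'y^2/2-I(y)$ has a positive maximum, say $3g$. It is at most $g$ on some interval $[-y_0,y_0]$ with $y_0>0$. Taking $\delta=g/\beta'$ gives $\nu(|X|\le y_0)\le e^{-gN+O(\log N)}$. Hence $v\ge y_0^2/2$ for large $N$.

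Now put $N=\lfloor\sqrt n/s\rfloor$, and note that $d\ge n$. If $m<N$, then $ms^2\le n\le d$, and the $k=1$ term in Theorem 3.2 gives the claim.

If $m\ge N$, the hypotheses of Proposition A3 hold with $k=\lceil1+3/(2\eta)\rceil$. Moreover,
$$\frac d{Nn}\ge\frac{ds}{n^{3/2}}\ge\max\Big(n^\eta,\frac d{n^{3/2}}\Big)\ge d^{\eta/(\eta+3/2)} .$$
Thus $\{d/(Nn)\}^k\ge d\ge m/N$, and the minimum in Proposition A3 is attained by its first entry. Since $Ns\ge\sqrt n/2$, we get $\mathcal R\ge cL^{-C}m/N\ge cL^{-C}ms/\sqrt n$. ∎

## B Proofs of the upper bounds

Write $z^{j\to a}$ for $z$ with site $j$ set to $a$. Conditioning on $z_{-j}$ shows that
$$\mathbb E_\vartheta\Big[\frac{\chi_a(z_j)}{p_j^\vartheta(z_j|z)}f\Big]=\mathbb E_\vartheta[f(z^{j\to a})-f(z^{j\to0})].\tag{5}$$
The same identity holds for two sites, with a mixed difference on the right.

### B.1 The pilot

**Lemma B1.** *For any fixed $\beta$, $\|\hat\vartheta-\vartheta\|\le Cs\sqrt{L/n}$ with probability at least $1-1/(nd)$.*

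*Proof.* The local fields $\zeta_{ja}(z)=\theta_{ja}+\sum_r\gamma_{jr,az_r}$ are linear combinations of indicators, with coefficients of bounded $\ell_1$ norm. Each score is a bounded Lipschitz function of $K$ of them.

Apply symmetrization, the vector contraction inequality (Maurer, 2016), bounded differences and a union bound. With the stated probability, all empirical scores are within $C\sqrt{L/n}$ of their means, uniformly over $\Theta$. The means vanish at $\vartheta$, so at $\hat\vartheta$ they are at most $C\sqrt{L/n}$ in absolute value.

Fix $j$. Put $\delta_a=\hat\zeta_{ja}-\zeta_{ja}$ and $M=\sum_{i\ni j}|\hat\vartheta_i-\vartheta_i|$. Strong convexity of the multinomial log-partition function on bounded sets gives
$$c\sum_a\mathbb E\delta_a^2\le\sum_a\mathbb E\big[\{p_j^{\hat\vartheta}(a|z)-p_j^\vartheta(a|z)\}\delta_a\big]\le CM\sqrt{L/n}.$$

Let $S^*_{ra'}=\chi_{a'}(z_r)/p_r^\vartheta(z_r|z)$. By (5), $\mathbb E[S^*_{ra'}\delta_a]$ is the coefficient of $\mathbf 1(z_r=a')$ in $\delta_a$. Also by (5), $|\mathbb ES^*_{ra'}S^*_{r'a''}|\le Cc_{rr'}$ for $r\ne r'$. So any signed sum of at most $2sK$ distinct variables $S^*_{ra'}$ has second moment at most $Cs$.

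By Cauchy–Schwarz, the nonconstant coefficients of $\delta_a$ have $\ell_1$ norm at most $C(s\,\mathbb E\delta_a^2)^{1/2}$. The intercept is bounded by this norm plus $|\mathbb E\delta_a|$. Hence $M^2\le Cs\sum_a\mathbb E\delta_a^2\le CsM\sqrt{L/n}$. ∎

### B.2 Cumulants under Dobrushin's condition

Call an array indexed by $[d]^p$ *summable* if, whenever any one index is fixed, the sum of its absolute values over the other indices is at most a constant. For $p=1$ this means bounded. Summability is preserved by multiplying two arrays that share an index. It is also preserved by summing out an index, provided one remains.

Let $\partial_uf=f(z^{u\to a})-f(z^{u\to a'})$. For a tuple $U$ of sites, let $\delta_Uf$ be the supremum of $|\partial_Uf|=|\prod_{u\in U}\partial_uf|$ over $z$ and over all choices of letters. It vanishes if a site is repeated, and $\delta_\emptyset f=\|f\|_\infty$.

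Call a family $(f_{\mathbf j})$, indexed by nonempty tuples of sites, *local* if $(\mathbf j,U)\mapsto\delta_Uf_{\mathbf j}$ is summable for each length of $U$. The Leibniz bound $\delta_U(fg)\le\sum_{T\subset U}\delta_Tf\,\delta_{U\setminus T}g$ shows that products of local families sharing an index are local. Summing out an index also preserves locality, provided one remains. We use three kinds of local family:

* bounded functions of $z_j$, indexed by $j$;
* functions of $(z_j,z_r)$ whose sup norms form a summable array, indexed by $(j,r)$;
* a fixed smooth function of the local fields at $j$, since its $\delta_U$ is at most $C\prod_{u\in U}c_{ju}$.

**Lemma B2.** *Let $\beta<1$, and let $P$ have its parameter in the convex hull of $\Theta$. If $f^0,\dots,f^p$ are local families, then the joint cumulants $\operatorname{cum}_P(f^0_{\mathbf j_0},\dots,f^p_{\mathbf j_p})$ form a summable array.*

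*Proof.* Let $\mathbb E_u$ denote conditional expectation given $z_{-u}$. For each $f=f^0_{\mathbf j}$, let $g=g_{\mathbf j}$ solve the Poisson equation of the irreducible Gibbs sampler,
$$\sum_u(g-\mathbb E_ug)=f-\mathbb Ef .$$
We first show that $\partial_ug_{\mathbf j}$ is a local family indexed by $(\mathbf j,u)$.

Apply $\partial_U$ to the equation, for a nonempty set $U$. If $u\in U$, then $\partial_U\mathbb E_ug=0$. If $u\notin U$, expand $\partial_U\sum_ap_u(a|z)g(z^{u\to a})$ by the Leibniz rule, letting $T\subset U$ collect the differences that fall on $p_u$.

The term $T=\emptyset$ is an average of values of $\partial_Ug$. For $T\ne\emptyset$ we have $\sum_a\partial_Tp_u(a|z)=0$. So the corresponding term is at most $\frac12\sum_a|\partial_Tp_u(a|\cdot)|$ times $\delta_{(U\setminus T)\cup\{u\}}g$. For $T=\{w\}$, the first factor is at most $c_{uw}$.

Evaluate at the configuration and letters for which $\partial_Ug=\delta_Ug$. There $\partial_Ug$ is at least any average of its values, so
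$$|U|\,\delta_Ug\le\delta_Uf+\sum_{w\in U}\sum_{u\notin U}c_{uw}\,\delta_{(U\setminus\{w\})\cup\{u\}}g+C\sum_{\substack{T\subset U\\|T|\ge2}}\sum_{u\notin U}\Big(\prod_{w\in T}c_{uw}\Big)\delta_{(U\setminus T)\cup\{u\}}g .$$
Let $N_q$ be the best summability constant of $(\mathbf j,U)\mapsto\delta_Ug_{\mathbf j}$ for $|U|=q$. The row and column sums of $(c_{uw})$ are at most $\beta$, so
$$qN_q\le C+q\beta N_q+C\sum_{1\le q'<q}N_{q'} .$$
Since $\beta<1$, induction bounds every $N_q$.

We now induct on $p$. The case $p=0$ is immediate. Tilt $P$ by $\exp(\sum_{l=1}^pt_lf^l)$, and mark tilted expectations with $t$. The Poisson equation gives
$$\mathbb E^tf-\mathbb Ef=\mathbb E^t\sum_u(\mathbb E_u^tg-\mathbb E_ug).$$
Differentiating once in each $t_l$ at zero yields
$$\operatorname{cum}(f,f^1,\dots,f^p)=\sum_{\emptyset\ne T\subset[p]}\operatorname{cum}(G_T,\ f^l:l\notin T),\qquad G_T=\sum_u\operatorname{cum}_u(g,\ f^l:l\in T),$$
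where $\operatorname{cum}_u$ is the conditional cumulant given $z_{-u}$.

This conditional cumulant is multilinear in the differences $\partial_ug$ and $\partial_uf^l$, $l\in T$, with coefficients polynomial in $p_u(\cdot|z)$. All these families are local and share the index $u$, so $G_T$ is local. Each cumulant on the right has at most $p$ arguments, and the induction closes. ∎

### B.3 Proof of Proposition 3.1

We have
$$\sum_iT_i(b)|A_i|\le\min(m\|A\|,\|A\|_1).\tag{6}$$
With Lemma B1, this proves the case $k=0$. For $k\ge1$, condition on the pilot and put $F=\vartheta-\hat\vartheta$. Always $\|F\|\le C$.

**Locality.** Let $\hat E$ be the pilot energy and $e_{jl}=\exp\{\hat E(z^{j\to l})-\hat E(z)\}$. This is a local family, and hence so is $S_{ja}=\chi_a(z_j)\sum_{l=0}^Ke_{jl}$. Similarly,
$$Q_{jr,aa'}=\chi_a(z_j)\chi_{a'}(z_r)\sum_{l,l'=0}^Ke_{jl}e_{rl'}(e^{g_{ll'}}-1),$$
where
$$g_{ll'}=\hat\gamma_{jr,ll'}-\hat\gamma_{jr,lz_r}-\hat\gamma_{jr,z_jl'}+\hat\gamma_{jr,z_jz_r}.$$
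This last function depends only on $(z_j,z_r)$ and is bounded by $4\hat c_{jr}$. So $Q$ is local.

For a multilinear map $H:(\mathbb R^{\mathcal I})^p\to\mathbb R^{\mathcal I}$, let $|H|$ be the map whose coefficients are the absolute values of those of $H$. Call $H$ *tame* if, for all $A_1,\dots,A_p$ and every slot $t$,
$$\big\||H|(A_1,\dots,A_p)\big\|\le C\prod_l\|A_l\|,\qquad\big\||H|(A_1,\dots,A_p)\big\|_1\le C\|A_t\|_1\prod_{l\ne t}\|A_l\|.\tag{7}$$
Sums and compositions of tame maps are tame.

At any point of the segment $[0,F]$, the coefficients of $D^p\Phi$ are
$$\operatorname{cum}(S_{ja},T_{i_1},\dots,T_{i_p})$$
for site coordinates, and
$$\operatorname{cum}(S_{ja},S_{ra'},T_{i_1},\dots,T_{i_p})+\operatorname{cum}(Q_{jr,aa'},T_{i_1},\dots,T_{i_p})$$
for pair coordinates. If $\|A_l\|\le1$, then for fixed letters the family $(A_{l,i}T_i)_i$, indexed by the sites of $i$, is local. Thus Lemma B2 applies.

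Fixing a site of the output index gives the first bound in (7). Taking $A_t$ to be a basis vector and fixing one of its sites gives the second, by linearity. So $D^p\Phi$ is tame, uniformly along the segment.

**Bias.** By (5) and its two-site version, $\Phi(0)=0$ and
$$(\Phi_1A)_{jr,aa'}=A_{jr,aa'},\qquad(\Phi_1A)_{ja}=A_{ja}+\sum_{r,a'}A_{jr,aa'}\hat P(z_r=a').$$
Hence $\Phi_1^{-1}=2I-\Phi_1$ is tame, and by (1) so is every $H_l$.

Let $y=\Phi(F)$. Taylor's theorem gives $\|y-\sum_{p\le k}\Phi_p(F,\dots,F)\|\le C\|F\|^{k+1}$. Substitute this expansion into the inverse series. All terms of degrees $2,\dots,k$ cancel, and the remaining terms are tame. Therefore
$$\Big\|\sum_{l\le k}H_l(y,\dots,y)-F\Big\|\le C\|F\|^{k+1}.$$
By (6) and independence of the batches, the conditional bias of $\hat\Delta_k$ is at most $Cm\|F\|^{k+1}$.

**Variance.** By Lemma B2, the covariance matrices of $S$ and of $Q$ have bounded absolute row sums. Put $Y=S(z)-S(z')$, and suppress letters. This vector is centered, its cumulants are summable, and
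$$\operatorname{Cov}(Y_jY_r,Y_{j'}Y_{r'})=\operatorname{cum}(Y_j,Y_r,Y_{j'},Y_{r'})+\mathbb E[Y_jY_{j'}]\,\mathbb E[Y_rY_{r'}]+\mathbb E[Y_jY_{r'}]\,\mathbb E[Y_rY_{j'}].$$
This matrix also has bounded absolute row sums. Consequently the independent errors $\xi_t=\hat y_t-y$ satisfy $\operatorname{Cov}(\xi_t)\preceq(C/n)I$.

Expand $\hat\Delta_k$ in these errors. Each random term is a $p$-linear form in distinct $\xi_t$, with $1\le p\le k$. Call its coefficient array $h$. We have $\|y\|\le C$, and the all-ones vector satisfies $\|\mathbf 1\|\le Cd$. Thus (6) and (7) give
$$\max|h|\le C,\qquad\sum|h|\le Cmd^p .$$
The second moment of the term is at most $(C/n)^p\sum h^2\le Cm(d/n)^p$.

Finally, average over the pilot. The exceptional event of Lemma B1 contributes at most $Cm/(nd)$, which is absorbed in the stated bound. ∎

### B.4 Upper bounds in Theorems 3.2 and 3.4 and Corollary 4.1

The upper bound in Theorem 3.4 is Proposition 3.1 with $k=0$.

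For Theorem 3.2, bounded $n$ is handled by $\hat\Delta=0$. Otherwise put $u_p=m(s/\sqrt n)^p$ and $v_p=\sqrt m(d/n)^{p/2}$. Let $k\le k_0$ be the largest nonnegative integer such that $v_p\le u_p$ for all $1\le p\le k$. Each of these $v_p$ is at most $\Psi$.

If $k<k_0$, then $u_{k+1}<v_{k+1}$, so $u_{k+1}\le\Psi$. If $k=k_0$, then $u_{k+1}\le m/\sqrt n\le\Psi$. In both cases Proposition 3.1 gives $\mathcal R\le CL^C\Psi$.

For Corollary 4.1, restrict $\Theta$ and $\mathcal I$ to the known graph. The proof of Proposition 3.1 is unchanged, except that $\|\mathbf 1\|\le Cd_0$. So $d_0$ replaces $d$ in the noise terms, and their sum is at most $C\sqrt{md_0/n}$. Taking $k=\lceil(A+1)/\eta\rceil$ makes the bias at most $CL^C/n$. ∎
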